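\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,xspace}

\newcommand{\SCC}{\textsc{IR-FO-SCC}\xspace}
\newcommand{\FSC}{\textsc{IR-FO-FSC}\xspace}
\newcommand{\BSC}{\textsc{IR-FO-BSC}\xspace}
\newcommand{\KHG}{\textsc{IR-FO-}$k$\xspace}
\newcommand{\friends}{\mathcal{F}}
\newcommand{\enemies}{\mathcal{E}}
\DeclareMathOperator{\lb}{lb}
\DeclareMathOperator{\ub}{ub}
\DeclareMathOperator{\vc}{vc}
\DeclareMathOperator{\vi}{vi}
\DeclareMathOperator{\code}{code}
\spnewtheorem{clm}{Claim}{\bfseries}{\itshape}
\newenvironment{claimproof}{\par\noindent\emph{Proof.} }{\hfill$\blacktriangleleft$\par\medskip}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1.}\ }

\begin{document}

\title{Individual Rationality with Friends, Enemies, and Size Bounds: Vertex Cover and Vertex Integrity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Individual Rationality with Friends, Enemies, and Size Bounds}
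\institute{}
\maketitle

\begin{abstract}
We consider hedonic games with friends, enemies, and neutrals under friend-oriented preferences. The task is to decide whether $n$ agents have an individually rational partition into coalitions of restricted sizes. Schierreich and Schlotter proved that, if all sizes are fixed, the problem is fixed-parameter tractable in the vertex cover number $\vc$ of the relationship graph. They asked whether this remains true when each coalition has its own lower and upper bound.

We strengthen their theorem in two directions. First, we handle arbitrary lower and upper bounds in $2^{O(\vc\log\vc)}n^{O(1)}$ time, and this dependence on $\vc$ is optimal under the Exponential Time Hypothesis. Second, for fixed sizes, we extend fixed-parameter tractability from vertex cover number to vertex integrity. The two extensions cannot be combined unless $\mathsf{FPT}=\mathsf{W[1]}$: with lower and upper bounds, the problem is $\mathsf{W[1]}$-hard already in the number of agents whose deletion leaves components of size at most two. We also settle all other entries marked as open in their complexity table.
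\end{abstract}

\section{Introduction}

Suppose that a department has to distribute its students among a list of projects. One project needs between three and five people, another can use anything from two to twenty, and so on. Some students get along well, some do not, and most have never met. A student will tolerate unpleasant teammates if a friend is on the team too, but will otherwise drop out. Can all projects be staffed so that nobody leaves?

This is a question about \emph{hedonic games}~\cite{DG80} with \emph{friends}, \emph{enemies}, and \emph{neutrals}~\cite{DBHS06,OBISY17}. The students' preferences are \emph{friend-oriented}, and the requirement that nobody would rather be alone is \emph{individual rationality} (IR). Schierreich and Schlotter~\cite{SS26} studied the existence of IR partitions under four kinds of constraints: exactly $k$ non-empty coalitions (\KHG), balanced sizes (\BSC), arbitrary fixed sizes (\FSC), and a separate lower and upper bound for every coalition (\SCC). The last variant contains the other three.

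Their analysis ends with the theorem that \FSC is fixed-parameter tractable (FPT) in the vertex cover number $\vc(G)$ of the graph $G$ of friendships and enmities~\cite[Theorem~19]{SS26}. They single out the corresponding question for \SCC as their main open problem.

\subsection{Our Contribution}

We extend this theorem both to more general constraints and to more general graphs. The number of coalitions is part of the input, and both algorithms allow asymmetric relations.
\begin{enumerate}
\item \SCC can be solved in $2^{O(\vc(G)\log\vc(G))}n^{O(1)}$ time (Theorem~\ref{thm:vc}), which answers the open question. The same bound holds with the number $\xi$ of agents who have an enemy in place of $\vc(G)$. Under the Exponential Time Hypothesis (ETH), both exponents are optimal up to a constant factor (Proposition~\ref{prop:eth}).
\item \FSC is FPT in the vertex integrity $\vi(G)$ (Theorem~\ref{thm:vi}). This parameter is at most $\vc(G)+1$ and may be arbitrarily smaller.
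\item \SCC is $\mathsf{W[1]}$-hard in $\vi(G)$, even for symmetric relations. In fact, it is hard in the number of agents whose deletion leaves components of size at most two (Theorem~\ref{thm:hard}). Components of size one are the case of Theorem~\ref{thm:vc}.
\end{enumerate}
Section~\ref{sec:enmities} decides the remaining question marks in \cite[Table~1]{SS26}, all of which concern symmetric instances. Table~\ref{tab:results} gives an overview.

\begin{table}[t]
\caption{Complexity under friend-oriented preferences. Bold entries are proved here, and the others follow from~\cite{SS26}. The last four rows concern symmetric instances. T and P in brackets refer to theorems and propositions.}
\label{tab:results}
\centering\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lcccc}
\toprule
 & \KHG & \BSC & \FSC & \SCC\\
\midrule
$\vc(G)$ or $\xi$ & FPT & FPT & FPT & \textbf{FPT} [T\ref{thm:vc}]\\
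$\vi(G)$ & FPT & \textbf{FPT} [T\ref{thm:vi}] & \textbf{FPT} [T\ref{thm:vi}] & \textbf{W[1]-h} [T\ref{thm:hard}]\\
\midrule
$|\enemies_a|\le1$ & P & P & \textbf{P} [T\ref{thm:one}] & \textbf{P} [T\ref{thm:one}]\\
$|\enemies_a|\le2$ & \textbf{NP-h} [T\ref{thm:two}] & \textbf{NP-h} [T\ref{thm:two}] & \textbf{NP-h} [T\ref{thm:two}] & \textbf{NP-h} [T\ref{thm:two}]\\
one recluse & \textbf{P} [P\ref{prop:recluse}] & NP-h & NP-h & NP-h\\
$\vc(G^\enemies)=2$ & P & \textbf{NP-h} [P\ref{prop:cover}] & \textbf{NP-h} [P\ref{prop:cover}] & \textbf{NP-h} [P\ref{prop:cover}]\\
\bottomrule
\end{tabular}
\end{table}

The obstacle in the first result is to decide which coalitions receive the agents of a vertex cover. With fixed sizes, the smallest coalitions that are large enough will do~\cite{SS26}. With nested size intervals there is no such greedy choice, since a smaller lower bound comes with a larger upper bound. We make all the choices simultaneously by an inclusion--exclusion computation over the violated Hall inequalities. For the second result, an exchange argument reduces all but a bounded number of coalitions to bounded size.

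\subsection{Related Work}

Individual rationality under lower and upper bounds was introduced by Fioravantes \emph{et al.}~\cite{FGMS26} for additively separable games. For unary weights, they give an $n^{O(\vc)}$-time algorithm and prove $\mathsf{W[1]}$-hardness in $\vc+k$. Their FPT algorithm for size bounds has both $k$ and the largest weight as additional parameters.

Gutin \emph{et al.}~\cite{GKSSY12} study the related \textsc{General Factor} problem on bipartite graphs with one small side. It is FPT if every vertex of the large side has one allowed degree, and $\mathsf{W[1]}$-hard if two are allowed. Theorems~\ref{thm:vc} and~\ref{thm:hard} show a similar contrast. Their algorithm enumerates acyclic instances. Ours uses an identity in the spirit of the Brianchon--Gram decompositions of polymatroids by Derksen and Fink~\cite{DF10}, together with color coding~\cite{AYZ95}.

Without friendships, IR partitions are proper colorings of the enmity graph. Gima \emph{et al.}~\cite{GHKKO22} proved that \textsc{Equitable Coloring} is FPT in vertex integrity, and we borrow their method of counting component types in an integer program. Theorem~\ref{thm:vi} extends their result to arbitrary prescribed class sizes. Enemy-oriented games reduce to games without friendships~\cite{SS26}, so Theorems~\ref{thm:vc} and~\ref{thm:vi} apply to them too.

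\section{Preliminaries}

We write $[q]=\{1,\dots,q\}$. There is a set $A$ of $n$ agents, and each $a\in A$ has disjoint sets $\friends_a,\enemies_a\subseteq A\setminus\{a\}$ of \emph{friends} and \emph{enemies}. The \emph{relationship graph} $G$ has an arc from $a$ to every agent of $\friends_a\cup\enemies_a$, and the \emph{enmity graph} $G^\enemies$ keeps only the arcs to enemies. An instance is \emph{symmetric} if all friendships and enmities are mutual. We let $\xi$ be the number of agents with $\enemies_a\ne\emptyset$. Such an agent is a \emph{recluse} if $\friends_a=\emptyset$.

A friend-oriented agent prefers coalitions with more friends, and breaks ties in favor of fewer enemies. Comparison with the singleton coalition gives the following condition~\cite[Observation~1]{SS26}.

\begin{definition}
A possibly empty set $C\subseteq A$ is \emph{individually rational} (IR) if every $a\in C$ has a friend in $C$ or has no enemy in $C$.
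\end{definition}

In \SCC we are also given $k\in[n]$ and integers $0\le\lb(j)\le\ub(j)\le n$ for $j\in[k]$. We ask whether there is a \emph{solution}, that is, a partition $(\pi_1,\dots,\pi_k)$ of $A$ into IR sets with $\lb(j)\le|\pi_j|\le\ub(j)$ for all $j$. In \FSC we have $\lb(j)=\ub(j)=s_j$, where the $s_j$ sum to $n$. In \BSC these sizes moreover differ by at most one. In \KHG we have $\lb(j)=1$ and $\ub(j)=n$. All four problems are in $\mathsf{NP}$.

Components, independent sets, and graph parameters refer to underlying undirected graphs. The \emph{vertex integrity} $\vi(G)$ is the minimum, over $S\subseteq A$, of $|S|$ plus the order of a largest component of $G-S$. An optimal $S$ can be found in FPT time~\cite{DDH16}. A set function $f$ is \emph{submodular} if $f(T\cup T')+f(T\cap T')\le f(T)+f(T')$ for all $T,T'$. For numbers $x_1,\dots,x_q$ and $T\subseteq[q]$, we put $x(T)=\sum_{i\in T}x_i$.

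\section{Restricting the Relationship Graph}

\subsection{Small Vertex Cover}

We begin with the selection problem to which we will reduce \SCC.

\begin{lemma}\label{lem:select}
Suppose we are given the table of a submodular function $f\colon2^{[q]}\to\{0,\dots,n\}$ with $f(\emptyset)=0$, sets $O_1,\dots,O_q\subseteq\{0,\dots,n\}^3$, and integers $\alpha^*,\beta^*$. In $3^q(qn)^{O(1)}$ time we can decide whether there are triples $(x_i,\alpha_i,\beta_i)\in O_i$, $i\in[q]$, such that
\[
\alpha([q])\le\alpha^*,\qquad \beta([q])\le\beta^*,\qquad x(T)\le f(T)\quad\text{for all }T\subseteq[q].
\]
\end{lemma}

\begin{proof}
Given a choice $\omega$ of triples, call $T$ \emph{violated} if $x(T)>f(T)$. Define recursively
\begin{equation}\label{eq:mu}
\mu_\omega(T)=
\begin{cases}
1-\sum_{T'\subsetneq T}\mu_\omega(T') & \text{if $T$ is violated,}\\
0 & \text{otherwise.}
\end{cases}
\end{equation}
The next claim uses the standard argument behind Weisner's theorem on M\"obius functions; see~\cite[Chapter~3]{Sta12}.

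\begin{clm}\label{clm:mu}
The sum $\sum_{T\subseteq[q]}\mu_\omega(T)$ is $1$ if some set is violated, and $0$ otherwise.
\end{clm}
\begin{claimproof}
The second case is immediate. In the first case, let $T_0$ minimize the submodular function $h(T)=f(T)-x(T)$. Then $T_0$ is violated. If $T$ is violated, then so is $T\cup T_0$, because
\[
h(T\cup T_0)\le h(T)+h(T_0)-h(T\cap T_0)\le h(T)<0.
\]
For $V\supseteq T_0$, let $g(V)=\sum_{T\colon T\cup T_0=V}\mu_\omega(T)$. If $V$ is not violated, then no set in this sum is violated, so $g(V)=0$. If $V$ is violated, then~\eqref{eq:mu} gives
\[
\sum_{T_0\subseteq V'\subseteq V}g(V')=\sum_{T\subseteq V}\mu_\omega(T)=1.
\]
Hence $g(T_0)=1$ and, by induction on $|V|$, we have $g(V)=0$ for all $V\supsetneq T_0$. Summing $g$ over all $V$ proves the claim.
\end{claimproof}

The value $\mu_\omega(T)$ depends only on the triples with indices in $T$. We may therefore define polynomials
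\[
P_T=\sum_{\omega}X^{x(T)}Y^{\alpha(T)}Z^{\beta(T)},\qquad
F_T=\sum_{\omega}\mu_\omega(T)\,X^{x(T)}Y^{\alpha(T)}Z^{\beta(T)},
\]
where $\omega$ ranges over $\prod_{i\in T}O_i$. Clearly $P_T=\prod_{i\in T}P_{\{i\}}$. By~\eqref{eq:mu}, we obtain $F_T$ from
\[
P_T-\sum_{T'\subsetneq T}F_{T'}\,P_{T\setminus T'}
\]
by deleting all monomials whose degree in $X$ is at most $f(T)$. By Claim~\ref{clm:mu}, the polynomial
\[
P_{[q]}-\sum_{T\subseteq[q]}F_T\,P_{[q]\setminus T}
\]
is the sum of $X^{x([q])}Y^{\alpha([q])}Z^{\beta([q])}$ over exactly those choices that violate no set. We accept if it has a monomial of degree at most $\alpha^*$ in $Y$ and at most $\beta^*$ in $Z$.

The computation takes $O(3^q)$ operations on trivariate polynomials of degree at most $qn$ in each variable. There are at most $(n+1)^{3q}$ choices, and $|\mu_\omega(T)|\le2^{q|T|}$ by induction. Thus all coefficients have polynomially many bits.
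\qed
\end{proof}

To apply the lemma, we first guess how a vertex cover is partitioned and which of its agents rely on a common friend, as in the proof of \cite[Theorem~19]{SS26}. The sizes and the indices of the coalitions are then left to the lemma.

\begin{theorem}\label{thm:vc}
\SCC can be solved deterministically in $2^{O(\vc(G)\log\vc(G))}n^{O(1)}$ time, and also in $2^{O(\xi\log\xi)}n^{O(1)}$ time.
\end{theorem}

\begin{proof}
Arcs between two agents without enemies do not affect individual rationality. After their deletion, the other $\xi$ agents form a vertex cover, as noted in~\cite{SS26}. So it suffices to prove the first bound. Put $L=\sum_j\lb(j)$ and $U=\sum_j\ub(j)$. If $G$ has no arcs, we only test whether $L\le n\le U$. Otherwise, a maximal matching gives a vertex cover $M$ of size $\tau\le2\vc(G)$. Let $I=A\setminus M$.

\step{Templates}
A \emph{template} consists of a partition of $M$ into non-empty \emph{parts} $M_1,\dots,M_\ell$ with $\ell\le k$, and a possibly empty list of disjoint non-empty \emph{requests} $R_{\ell+1},\dots,R_q$, each contained in a part. The agents of a request are meant to receive a common friend from $I$. An agent of $M_i$ is \emph{lonely} if it lies in no request and has no friend in $M_i$. We require that no lonely agent has an enemy in its own part. Note that $q\le2\tau$.

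For $i\le\ell$, an agent $a\in I$ is \emph{admissible for $i$} if
\begin{itemize}
\item $a$ has a friend in $M_i$ or no enemy in $M_i$, and
\item $a\notin\enemies_c$ for every lonely $c\in M_i$.
\end{itemize}
For a request $R_{i'}\subseteq M_i$, the agent $a$ is \emph{admissible for $i'$} if it is admissible for $i$ and $a\in\friends_c$ for all $c\in R_{i'}$.

Let $f(T)$ be the number of agents admissible for at least one index of $T\subseteq[q]$. This coverage function is submodular. By Hall's theorem, we can assign $x_i$ admissible agents to each $i\in[q]$, using no agent twice, if and only if $x(T)\le f(T)$ for all $T$. Finally, let $m_i$ be $|M_i|$ plus the number of requests in $M_i$.

\begin{clm}\label{clm:template}
A solution exists if and only if there are a template, an injection $\iota\colon[\ell]\to[k]$, and integers $x_1,\dots,x_q\ge0$ such that, with $z_i=m_i+x_i$ for $i\le\ell$,
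\begin{enumerate}
\item[(a)] $x_i=1$ for all $i>\ell$, and $x(T)\le f(T)$ for all $T\subseteq[q]$;
\item[(b)] $\lb(\iota(i))\le z_i\le\ub(\iota(i))$ for all $i\le\ell$;
\item[(c)] $\sum_{i\le\ell}\bigl(z_i-\lb(\iota(i))\bigr)\le n-L$ and $\sum_{i\le\ell}\bigl(\ub(\iota(i))-z_i\bigr)\le U-n$.
\end{enumerate}
\end{clm}
\begin{claimproof}
Condition (c) is a rearrangement of
\begin{equation}\label{eq:rest}
\sum_{j\notin\iota([\ell])}\lb(j)\;\le\; n-\sum_{i\le\ell}z_i\;\le\sum_{j\notin\iota([\ell])}\ub(j).
\end{equation}

Given a solution, let $\pi_{\iota(1)},\dots,\pi_{\iota(\ell)}$ be the coalitions that meet $M$, and put $M_i=M\cap\pi_{\iota(i)}$. Each agent of $M_i$ that has a friend in $\pi_{\iota(i)}$ but none in $M_i$ picks one such friend. Agents who pick the same friend form a request, and we assign that friend to the index of the request. All other agents of $I\cap\pi_{\iota(i)}$ are assigned to $i$. A lonely agent has no friend in its coalition, and hence no enemy there. An agent of $I$ has all its friends and enemies in $M$. So we have a template, and all assignments are admissible. Let $x_i$ count the agents assigned to $i$. Then $z_i=|\pi_{\iota(i)}|$, and (a), (b), and~\eqref{eq:rest} hold.

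Conversely, take an assignment provided by (a). Let $\pi_{\iota(i)}$ consist of $M_i$ and the agents assigned to $i$ or to requests in $M_i$. This set has size $z_i$. Its lonely agents have no enemy in it, and the other agents of $M_i$ have a friend in it. Its agents from $I$ are admissible for $i$. Hence it is IR. The unassigned agents of $I$ form an independent set, and by~\eqref{eq:rest} they can be distributed among the other coalitions within the bounds.
\end{claimproof}

\step{Choosing the coalitions}
One can construct in $2^{O(\ell)}k^{O(1)}$ time a family of maps $[k]\to[\ell]$ such that every $\ell$-element subset is mapped injectively by some member~\cite{AYZ95,NSS95}. Compose these maps with all permutations of $[\ell]$. For every injection $\iota$, one of the resulting maps $\gamma$ satisfies $\gamma(\iota(i))=i$ for all $i$. Conversely, these equations force $\iota$ to be injective.

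For each template and each $\gamma$, put $O_i=\{(1,0,0)\}$ for $i>\ell$. For $i\le\ell$, let $O_i$ consist of the triples
\[
\bigl(z-m_i,\ z-\lb(j),\ \ub(j)-z\bigr)
\]
with $\gamma(j)=i$ and $\max\{m_i,\lb(j)\}\le z\le\ub(j)$. Apply Lemma~\ref{lem:select} with $\alpha^*=n-L$ and $\beta^*=U-n$. By Claim~\ref{clm:template}, a solution exists if and only if one of these calls accepts.

\step{Running time}
Up to the numbering of parts and requests, there are at most $\tau^\tau(\tau+1)^\tau$ templates. Each leads to $\tau!\,2^{O(\tau)}n^{O(1)}$ calls, and each call takes $9^\tau n^{O(1)}$ time. The total is $2^{O(\tau\log\tau)}n^{O(1)}$.
\qed
\end{proof}

The matching lower bound is essentially the one of Lokshtanov \emph{et al.}~\cite{LMS18} for graph coloring. We spell out the reduction to make both parameters visible.

\begin{proposition}\label{prop:eth}
Unless ETH fails, \SCC has no algorithm with running time $2^{o(\vc(G)\log\vc(G))}n^{O(1)}$ or $2^{o(\xi\log\xi)}n^{O(1)}$.
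\end{proposition}

\begin{proof}
Let $H$ be a graph on $[2q]^2$ whose edges all run between $[q]^2$ and $([2q]\setminus[q])^2$. We ask for a permutation $\rho$ of $[2q]$ with $\rho([q])=[q]$ such that the vertices $(i,\rho(i))$ are independent. Under ETH, this cannot be decided in $2^{o(q\log q)}$ time~\cite[Theorem~2.11]{LMS18}.

Take $k=2q$, bounds $[1,n]$, no friendships, and two enmity cliques $r_1,\dots,r_{2q}$ and $c_1,\dots,c_{2q}$. Make $r_i$ and $c_j$ enemies if exactly one of $i,j$ lies in $[q]$. A partition of these agents into $k$ IR sets amounts to a permutation $\rho$ with $\rho([q])=[q]$, where $r_i$ joins $c_{\rho(i)}$. For each edge $\{(i,j),(i',j')\}$ of $H$, add a mutual enemy of $r_i$, $r_{i'}$, and all $c_t$ with $t\notin\{j,j'\}$. This agent can be placed unless $\{\rho(i),\rho(i')\}=\{j,j'\}$, that is, unless $\rho(i)=j$ and $\rho(i')=j'$. So the instances are equivalent, and $\vc(G)\le4q$. Deleting the arcs that leave the added agents preserves the IR sets and gives $\xi\le4q$.
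\qed
\end{proof}

\subsection{Small Vertex Integrity}

In the proof of Theorem~\ref{thm:vc}, coalitions that avoid the vertex cover could be filled arbitrarily. This fails once the remaining components have arcs, and the number of such coalitions and of their distinct sizes is unbounded. For fixed sizes, we show that a few large coalitions give enough room to repair all the others.

\begin{theorem}\label{thm:vi}
\FSC is FPT when parameterized by $\vi(G)$.
\end{theorem}

\begin{proof}
Let $p=\vi(G)$. Compute a set $S$ of at most $p$ agents such that every component of $G-S$ has at most $p$ agents. From now on, \emph{component} means a component of $G-S$. Put
\[
W=p!,\qquad Q=W^2,\qquad \Theta=pQ+p^2+p,\qquad R=pW+2p,
\]
and note that $\Theta\ge2pW$.

The \emph{pieces} of a set of agents are its non-empty intersections with the components. A set is \emph{free} if it avoids $S$. A free set is IR if and only if all its pieces are IR. A \emph{block} is a free IR set of size $W$. We will use the following fact twice.
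\begin{itemize}
\item[$(*)$] Let $B$ be a positive multiple of $W$. Any family of pieces of total size at least $pB$ contains a subfamily of equally large pieces of total size exactly $B$.
\end{itemize}
Indeed, for some $w\in[p]$ the pieces of size $w$ have total size at least $B$, and $w$ divides $B$.

\step{Moving blocks}
The first two claims let us take blocks out of any large coalition and put them into a free one.

\begin{clm}\label{clm:shrink}
Every IR set $C$ with $|C|\ge\Theta$ can be partitioned into $W$ blocks and an IR set of size $|C|-Q$.
\end{clm}
\begin{claimproof}
For every agent of $C\cap S$ with a friend in $C\setminus S$, protect one piece of $C$ that contains such a friend. The unprotected pieces have total size at least $|C|-p-p^2\ge pQ$. By $(*)$, we can remove $Q/w$ of them, all of the same size $w$. The remaining set is IR. Its agents outside $S$ keep the same friends and enemies, and its agents in $S$ either keep a friend or had no enemy in $C$.

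Divide the removed pieces into $W/w$ groups of $W$ pieces. Split each group into $w$ sets that contain one agent from each of its pieces. This yields $W$ independent sets of size $W$, and these are blocks.
\end{claimproof}

\begin{clm}\label{clm:absorb}
Let $C,C_1,\dots,C_R$ be free IR sets and $X$ a block, all pairwise disjoint. Suppose that $|C_i|\ge\max\{|C|,\Theta\}$ for all $i$. Then their union can be partitioned into free IR sets of sizes $|C|+W,|C_1|,\dots,|C_R|$.
\end{clm}
\begin{claimproof}
The components that meet $X$ contain at most $pW$ agents, so at least $2p$ of the sets $C_i$ avoid them. The components that meet $C$ contain at most $p|C|$ agents. Hence one of those $2p$ sets, say $C_i$, has at most $|C|/2$ agents in components that meet $C$. The other pieces of $C_i$ have total size at least $|C_i|/2\ge pW$. By $(*)$, some of them have a union $Y$ of size $W$.

Replace $C$ by $C\cup Y$ and $C_i$ by $(C_i\setminus Y)\cup X$. No component meets both $C$ and $Y$, and none meets both $C_i$ and $X$. So every piece of the two new sets is a piece of $C$, $C_i$, or $X$, and both sets are IR.
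\end{claimproof}

\step{Reducing the sizes}
Sort the sizes so that $s_1\le\dots\le s_k$. Let $\bar s_j=s_j$ if $s_j<\Theta$. Otherwise, let $\bar s_j$ be the integer in $[\Theta,\Theta+Q)$ congruent to $s_j$ modulo $Q$. Call $j$ \emph{high} if $j>k-R-p$. Call $j$ \emph{low} if fewer than $p$ indices $j'<j$ satisfy $\bar s_{j'}=\bar s_j$. Let $J$ be the set of indices that are high or low. Then $|J|\le R+p+p(\Theta+Q)$.

Suppose that $j\notin J$ and $s_j\ge\Theta$. Then there are $R+p$ high indices, all larger than $j$. In any family of disjoint coalitions, at most $p$ are not free. So Claim~\ref{clm:absorb} has the following consequence.
\begin{itemize}
\item[$(**)$] Suppose that the high coalitions are IR and have their prescribed sizes, and that coalition $j$ is free, IR, and of size at most $s_j-W$. Then coalition $j$ can \emph{absorb} a block of unplaced agents: its size grows by $W$, all other sizes are unchanged, and all modified coalitions are free and IR before and after.
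\end{itemize}

The \emph{reduced instance} has a \emph{named} coalition of size $s_j$ for each $j\in J$. For each $j\notin J$, it has one \emph{unnamed} coalition of size $\bar s_j$ and $(s_j-\bar s_j)/W$ unnamed coalitions of size $W$. A \emph{reduced solution} is a partition into IR sets of these sizes in which all unnamed coalitions are free.

\begin{clm}\label{clm:reduce}
A solution exists if and only if a reduced solution exists.
\end{clm}
\begin{claimproof}
Take a reduced solution. For each $j\notin J$ with $s_j>\bar s_j$, let the coalition of size $\bar s_j$ absorb its $(s_j-\bar s_j)/W$ blocks one at a time, using $(**)$. This gives a solution.

Conversely, choose a solution that minimizes the sum of the indices of the coalitions that are not free. Suppose that $\pi_j$ is not free for some $j\notin J$. There are at least $p$ indices $j'<j$ with $\bar s_{j'}=\bar s_j$. At most $p-1$ coalitions other than $\pi_j$ meet $S$, so $\pi_{j'}$ is free for one such $j'$. Neither $j$ nor $j'$ is high.

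If $s_{j'}=s_j$, swap the two coalitions. Otherwise $\Theta\le s_{j'}<s_j$, and $Q$ divides $s_j-s_{j'}$. In this case, use Claim~\ref{clm:shrink} repeatedly to shrink $\pi_j$ to size $s_{j'}$, and give it index $j'$. Give the former $\pi_{j'}$ index $j$, and let it absorb the released blocks by $(**)$. In both cases we obtain a solution with a smaller index sum, a contradiction.

Thus $\pi_j$ is free for every $j\notin J$. Shrinking each of these coalitions to size $\bar s_j$ by Claim~\ref{clm:shrink} gives a reduced solution.
\end{claimproof}

\step{Finding a reduced solution}
Guess the partition $(S_j)_{j\in J}$ of $S$ among the named coalitions. Two components have the same \emph{type} if some bijection between them, extended by the identity on $S$, preserves friends, enemies, and neutrals. We identify each component with a fixed representative of its type through such a bijection.

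A \emph{pattern} $\rho$ consists of a type and a partition of its representative into non-empty parts. Some parts are labeled with distinct indices from $J$, and the others form a set $\mathcal U_\rho$. We require every part in $\mathcal U_\rho$ to be IR. We also require every agent of a part $P$ with label $j$ to have a friend or no enemy in $P\cup S_j$. Let $w_{\rho,j}$ be the size of the part with label $j$, or $0$ if there is none.

A \emph{configuration} $\kappa$ gives a non-negative integer $\kappa(\rho,P)$ to each pattern $\rho$ and each $P\in\mathcal U_\rho$, so that its \emph{size} $\sum_{\rho,P}\kappa(\rho,P)|P|$ is less than $\Theta+Q$. It describes an unnamed coalition. The numbers of patterns and configurations are bounded by a computable function of $p$.

We use non-negative integer variables $y_\rho$ and $z_\kappa$, which count the components with pattern $\rho$ and the unnamed coalitions with configuration $\kappa$. Guess which variables are positive, and impose this guess as constraints. The guess determines whether an agent of $S_j$ has a friend in coalition $j$, and whether it has an enemy there. Discard the guess if some agent of $S$ has an enemy but no friend. Let $N_t$ be the number of components of type $t$, and $K_s$ the number of unnamed coalitions of size $s$. The remaining constraints are
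\begin{align}
\textstyle\sum_{\rho\text{ of type }t}y_\rho&=N_t &&\text{for each type }t,\label{ilp:type}\\
\textstyle|S_j|+\sum_\rho w_{\rho,j}\,y_\rho&=s_j &&\text{for each }j\in J,\label{ilp:named}\\
\textstyle\sum_{\kappa\text{ of size }s}z_\kappa&=K_s &&\text{for each }s<\Theta+Q,\label{ilp:size}\\
\textstyle\sum_\kappa\kappa(\rho,P)\,z_\kappa&=y_\rho &&\text{for each $\rho$ and }P\in\mathcal U_\rho,\label{ilp:parts}\\
\textstyle\sum_{P\in\mathcal U_\rho}\kappa(\rho,P)&\le y_\rho &&\text{for each $\rho$ and each $\kappa$ with }z_\kappa>0.\label{ilp:degree}
\end{align}
The last family is linear because the positive variables have been guessed. A reduced solution satisfies this system for the corresponding guesses. In particular, \eqref{ilp:degree} holds because a coalition has at most one piece in each component.

Conversely, take an integer solution of the system. Assign patterns to components by~\eqref{ilp:type}, and configurations to unnamed coalitions by~\eqref{ilp:size}. The labeled parts complete the named coalitions. These are IR, and they have the right sizes by~\eqref{ilp:named}.

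For each pattern $\rho$, form a bipartite multigraph between $\mathcal U_\rho$ and the unnamed coalitions, joining $P$ to a coalition with configuration $\kappa$ by $\kappa(\rho,P)$ edges. By~\eqref{ilp:parts}, every $P$ has degree $y_\rho$. By~\eqref{ilp:degree}, every coalition has degree at most $y_\rho$. K\H{o}nig's edge-coloring theorem partitions the edges into $y_\rho$ matchings, and each of them must cover $\mathcal U_\rho$. Use one matching for each component with pattern $\rho$ to place its unlabeled parts. Every unnamed coalition then has the right size and receives at most one part from each component. Hence it is IR, and we have a reduced solution.

\step{Running time}
The numbers of guesses, variables, and constraints depend only on $p$. Integer programming feasibility is FPT in the number of variables~\cite{Len83}, so the theorem follows from Claim~\ref{clm:reduce}.
\qed
\end{proof}

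We next show that Theorems~\ref{thm:vc} and~\ref{thm:vi} are unlikely to have a common generalization. The reduction uses nested intervals $[d,K-d]$. A counting argument forces a few of these coalitions to meet their lower bounds exactly, and the available lower bounds then act as lists of allowed sizes.

\begin{theorem}\label{thm:hard}
Let $\delta$ be the least number of agents whose deletion from $G$ leaves components of size at most two. Even on symmetric instances, \SCC is $\mathsf{W[1]}$-hard when parameterized by $\delta$. Unless ETH fails, it has no $g(\delta)\,n^{o(\delta/\log\delta)}$-time algorithm for any computable $g$. Both statements also hold for $\vi(G)\le\delta+2$.
\end{theorem}

\begin{proof}
We reduce from \textsc{Partitioned Subgraph Isomorphism}. Its input is a graph $P$ without isolated vertices and a graph $H$ whose vertices are partitioned into classes $V_v$, $v\in V(P)$. We must choose one vertex from each class so that the vertices chosen for $u$ and $v$ are adjacent whenever $uv\in E(P)$. The problem contains \textsc{Multicolored Clique}, so it is $\mathsf{W[1]}$-hard in $m=|E(P)|$. Under ETH, it has no $g(m)|V(H)|^{o(m/\log m)}$-time algorithm~\cite{Marx10}.

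We may assume that $P$ has maximum degree at most three. Indeed, replace a vertex of degree $d$ by a path of $d$ copies, each inheriting one incident edge. Copy its class accordingly, and join consecutive copies of the class by the identity matching. This at most triples $m$.

For $e=uv\in E(P)$, let $E_e$ be the set of edges between $V_u$ and $V_v$. We may assume that these sets are non-empty and cover $E(H)$. The task is to choose $f_e\in E_e$ for all $e$ so that, for each $v$, the edges $f_e$ with $e\ni v$ \emph{agree at $v$}, meaning that they have the same endpoint in $V_v$.

\step{Encoding}
Choose greedily a proper edge coloring $c\colon E(P)\to\{0,\dots,4\}$. Number the edges of $H$ from $1$ to $b-1$, and let $N=b^5$. If $f\in E_e$ has number $i$, put $\code(f)=i\,b^{c(e)}<N$. Call the vertices and edges of $P$ \emph{sites}, and identify the sites with $1,\dots,\ell$, where $3\le\ell\le3m$. For edge sites $e$ and vertex sites $v$, define
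\begin{align*}
D_e&=\{2(N-\code(f)) : f\in E_e\},\\
D_v&=\Bigl\{\textstyle\sum_{e\ni v}\code(f_e) : \text{the edges } f_e\in E_e,\ e\ni v,\text{ agree at }v\Bigr\}.
\end{align*}
All these sets lie in $[0,3N]$. Since $c$ is proper, the digits of a sum $\sum_{e\ni v}\code(f_e)$ in base $b$ determine the edges $f_e$. So such a sum lies in $D_v$ if and only if its edges agree at $v$.

\step{Construction}
All relations are mutual. Site $\sigma$ has $4N\sigma$ \emph{residents}, who are \emph{allowed} at $\sigma$ only. One of them is the \emph{guard} $r_\sigma$. At each edge site $e$, two other residents $h_e$ and $h'_e$ are friends. For each $e=uv$, we add $N$ \emph{couples}. The two members of a couple are friends with each other and enemies of $h_e$. One of them is allowed at $e$ and $u$, and the other at $e$ and $v$. Let $n_0$ be the number of agents so far.

Let $K=8N(\ell+1)$ and $D=\bigcup_\sigma(4N\sigma+D_\sigma)$. All elements of $D$ are less than $K/2$. Create one coalition with bounds $[d,K-d]$ for each $d\in D$, and $\ell$ coalitions with bounds $[K,K]$. Let $U\ge\ell K$ be the sum of all upper bounds. Add $U-\ell K+n_0$ \emph{fillers}, who are allowed nowhere. Finally, make $r_\sigma$ an enemy of every agent not allowed at $\sigma$. There are no other relations.

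The number of agents is
\begin{equation}\label{eq:n}
n=U-\ell K+2n_0.
\end{equation}
Since $n\ge2n_0\ge K\ge k$, this is a valid instance, and it can be built in polynomial time. Deleting the guards and the agents $h_e$ leaves only couples and isolated agents. Hence $\delta\le2\ell\le6m$.

\step{Correctness}
Suppose that edges $f_e$ agree at every vertex. Put all residents at their sites. For each $e=uv$, split $\code(f_e)$ couples between $u$ and $v$, sending each member where it is allowed. Put the other couples of $e$ at $e$. The set at each site is IR: the only enmities inside it are between $h_e$ and whole couples, and all these agents have a friend present. The set at $\sigma$ has a size $d_\sigma\in4N\sigma+D_\sigma$. These sizes are distinct, so we can use the coalition with bounds $[d_\sigma,K-d_\sigma]$ for it. As $\sum_\sigma d_\sigma=n_0$, the upper bounds of the unused coalitions sum to $U-\ell K+n_0$. The fillers form an independent set and fill these coalitions exactly.

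Conversely, take a solution. Guards have no friends, so the coalition of $r_\sigma$ contains only agents allowed at $\sigma$. In particular, the guards lie in distinct coalitions, and the sizes $z_\sigma$ of these coalitions satisfy $\sum_\sigma z_\sigma\le n_0$. Also $z_\sigma\le4N\sigma+3N<K$. Thus the coalition of $r_\sigma$ has bounds $[d_\sigma,K-d_\sigma]$ for some $d_\sigma\in D$ with $d_\sigma\le z_\sigma$. All other agents fit into the other coalitions, so
\[
n-\sum_\sigma z_\sigma\le U-\sum_\sigma(K-d_\sigma).
\]
Together with~\eqref{eq:n}, this gives
\[
2n_0\le\sum_\sigma(z_\sigma+d_\sigma)\le2\sum_\sigma z_\sigma\le2n_0.
\]
Therefore $z_\sigma=d_\sigma\in D$ for all $\sigma$, and every agent other than a filler is with a guard. In particular, all residents are at their own sites, so $z_\sigma\in[4N\sigma,4N\sigma+3N]$. These intervals are disjoint, which gives $z_\sigma-4N\sigma\in D_\sigma$.

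A member of a couple placed at $e=uv$ meets its enemy $h_e$, so its partner is there too. Hence each couple of $e$ is either together at $e$ or split between $u$ and $v$. Let $y_e$ be the number of split couples. From $2(N-y_e)\in D_e$ we get $y_e=\code(f_e)$ for some $f_e\in E_e$. From $\sum_{e\ni v}y_e\in D_v$ we conclude that these edges agree at every $v$.
\qed
\end{proof}

\section{Restricting the Enmities}\label{sec:enmities}

We turn to the other cases left open in~\cite{SS26}. All instances in this section are symmetric.

\subsection{Small Number of Enemies}

With at most one enemy per agent, \KHG and \BSC are solvable in polynomial time~\cite[Theorem~5]{SS26}. For general bounds, one coalition may be so large that it has to contain enemies. Parity then becomes an obstacle.

\begin{theorem}\label{thm:one}
On symmetric instances with $|\enemies_a|\le1$ for all $a\in A$, \SCC can be solved in polynomial time.
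\end{theorem}

\begin{proof}
The enmities form $m$ disjoint \emph{pairs}. Let $m_0$ of them contain a recluse. In an IR set $C$, call an agent \emph{active} if its enemy is in $C$ too. A \emph{trim} of $C$ is a set $Y$ of active agents, no two from the same pair, such that $C\setminus Y$ is IR. The union of $Y$ with a trim of $C\setminus Y$ is again a trim of $C$.

\begin{clm}\label{clm:trim}
Let $C$ be an IR set that contains $q$ pairs.
\begin{enumerate}
\item[(a)] If $C$ has no trim of size one, then its active agents form disjoint cycles of length at least four that alternate between enmities and friendships. They have no other relations within $C$.
\item[(b)] $C$ has a trim of every even size up to $q$.
\end{enumerate}
\end{clm}
\begin{claimproof}
(a) Let $u$ be active. As $C\setminus\{u\}$ is not IR, some active $v$ has $u$ as its only friend in $C$. Likewise, some active agent has $v$ as its only friend in $C$. By symmetry, that agent is $u$. So every active agent has exactly one friend and one enemy in $C$, and both are active.

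(b) By induction, it suffices to find a trim of size two when $q\ge2$. If (a) applies to $C$, take two friends on a cycle. Otherwise, let $\{z\}$ be a trim. If $C\setminus\{z\}$ has a trim of size one, we are done. If not, it contains a cycle as in (a), and this cycle has two disjoint friendship edges. The agent $z$ has a friend in $C$, and one of the two edges avoids that friend. The ends of this edge form a trim of $C$.
\end{claimproof}

Fix the sizes $s_1\ge\dots\ge s_h\ge1$ of the non-empty coalitions, and let $t=n-s_1$. We give a polynomial-time test for the existence of an IR partition with these sizes that depends only on $t$ and $h$. This suffices, because the values $(t,h)$ permitted by the bounds can be listed by dynamic programming over the $k$ coalitions. The program records the total size, the largest size, and the number of non-empty coalitions.

If $t<m_0$, the answer is no, since no pair with a recluse can lie inside the largest coalition. If $t\ge m$, the answer is yes. Indeed, $\sum_j\min\{s_j,m\}\ge2m$ in this case, so we can choose $2m$ seats with at most $m$ in each coalition. List them coalition by coalition, and give seats $i$ and $m+i$ to the $i$-th pair. This separates all pairs.

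Now let $m_0\le t<m$ and $d=t-m_0$. Let $X$ contain one recluse from each of the $m_0$ pairs, and put $B=A\setminus X$. Recluses are nobody's friends, so $B$ is IR. It contains $m-m_0>d$ pairs. Call $Z\subseteq B$ \emph{good} if
\begin{itemize}
\item $B\setminus Z$ is IR and $d-|Z|$ is even and non-negative, and
\item $X\cup Z$ contains no pair, or it contains one pair and $h\ge3$.
\end{itemize}
If $Z$ is good, Claim~\ref{clm:trim}(b) gives a trim $Y$ of $B\setminus Z$ of size $d-|Z|$. Then $B\setminus(Z\cup Y)$ is IR and has size $s_1$. The other agents can be distributed so that no enemies meet, so the answer is yes.

If $d$ is even, the empty set is good. If $d$ is odd, any trim of $B$ of size one is good. So assume that $d$ is odd and that the active agents of $B$ form cycles as in Claim~\ref{clm:trim}(a). There is a good set in each of the following cases.
\begin{enumerate}
\item Some agent has no enemy. Take this agent.
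\item $d\ge3$ and some cycle $u_1v_1u_2v_2u_3v_3\cdots$ has length at least six, where $u_i$ and $v_i$ are enemies. Take $\{v_1,v_2,u_3\}$.
\item $h\ge3$ and $m_0>0$. Take the enemy of an agent of $X$.
\item $h\ge3$, $m_0=0$, and case~2 does not apply. Then $d=t\ge2$, so $d\ge3$ and all cycles have length four. Take three agents of one cycle.
\end{enumerate}
If none of these cases applies, then $h=2$, every agent has an enemy, and either $d=1$ or all cycles have length four. The answer is then no. An IR partition must separate the $m_0$ pairs with a recluse, so the coalition of size $t$ contains exactly $d$ agents of the cycles. Hence some agent $u$ is separated from all other agents of its cycle. The friend of $u$ is then together with its enemy and has no friend present.
\qed
\end{proof}

One more enemy per agent makes all four variants hard. For symmetric instances, the reductions in \cite[Theorems~6 and~7]{SS26} use three or four enemies.

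\begin{theorem}\label{thm:two}
\KHG and \BSC are $\mathsf{NP}$-complete on symmetric instances with $k=2$ and $|\enemies_a|\le2$ for all $a\in A$.
\end{theorem}

\begin{proof}
We reduce from \textsc{3-SAT}. Create an agent $t$ without enemies. For each variable $x$, create an enmity path $x,z_x,z'_x,\bar x$ whose inner agents have no friends. For each clause, create an enmity cycle $u_1v_1w_1u_2v_2w_2u_3v_3w_3$. The only friend of $u_i$ is the $i$-th literal of the clause, the only friend of $v_i$ is $t$, and $w_i$ has no friends.

In an IR partition into two coalitions, the path of $x$ alternates between them, so $x$ and $\bar x$ are separated. Call the literals in the coalition of $t$ true. Each clause cycle is odd, so two consecutive agents on it share a coalition. Neither is a recluse, so they are $u_i$ and $v_i$ for some $i$. Both need their only friend. Hence the $i$-th literal is true.

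Conversely, given a satisfying assignment, put $t$ with the true literals and alternate along each path. In each clause choose a true literal, say the $i$-th. Put $u_i$ and $v_i$ with $t$, and alternate along the rest of the cycle. Both coalitions are non-empty and IR. For \BSC, double the number of agents by adding isolated ones, which can balance any partition into two sets.
\qed
\end{proof}

\subsection{Small Number of Recluses}

A symmetric instance of \KHG without recluses always has a solution~\cite[Theorem~8]{SS26}. The case of one recluse reduces to this fact.

\begin{proposition}\label{prop:recluse}
Every symmetric instance of \KHG with $r<k$ recluses has a solution. Hence symmetric instances of \KHG with one recluse can be decided in polynomial time.
\end{proposition}

\begin{proof}
Make each recluse a singleton. By symmetry, nobody loses a friend, so the other $n-r$ agents form an instance without recluses. Since $1\le k-r\le n-r$, they can be partitioned into $k-r$ non-empty IR sets. For $r=1$, only the case $k=1$ remains, where we test whether $A$ is IR.
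\qed
\end{proof}

\subsection{Small Vertex Cover of the Enmity Graph}

The last case needs no new idea. The reduction of \cite[Theorem~14(c)]{SS26} is stated for $\vc(G^\enemies)=3$, but one of its three cover agents is redundant. We give their construction with this agent removed.

\begin{proposition}\label{prop:cover}
\BSC is $\mathsf{NP}$-complete on symmetric instances with $k=2$ and $\vc(G^\enemies)=2$.
\end{proposition}

\begin{proof}
Take a 3-CNF formula with $\nu$ variables and $m\ge1$ clauses. Create an agent for each variable, literal, and clause, a guard $r$, and $\nu+m-1$ isolated agents. Both coalitions have size $2\nu+m$. Variables and clauses are friends with their literals, and they are all enemies of $r$. One variable agent $a$ is also an enemy of all other variable and clause agents. Thus $\{r,a\}$ is a minimum vertex cover of $G^\enemies$.

In a solution, all variables and clauses are in the coalition without $r$. Each of them has an enemy there, and so needs a friend there. Only $\nu$ places remain. They must hold one literal of each variable, and these literals must satisfy all clauses. Conversely, the true literals of a satisfying assignment complete this coalition to an IR set, and its complement contains no enmity.
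\qed
\end{proof}

\section{Conclusion}

Individual rationality under arbitrary size bounds is fixed-parameter tractable when a few agents cover all relations, and we have determined the optimal dependence on their number under ETH. Once the remaining agents may be related even in disjoint pairs, fixed sizes and general bounds behave differently. The former stay tractable for every bounded component size, while the latter become $\mathsf{W[1]}$-hard.

Our reduction relies on a long chain of nested intervals. It would be interesting to know whether \SCC is FPT in vertex integrity plus the length of a longest such chain. We also made no attempt to optimize the dependence on $\vi(G)$ in Theorem~\ref{thm:vi}, and its correct order remains open.

\begin{thebibliography}{99}

\bibitem{AYZ95}
Alon, N., Yuster, R., Zwick, U.: Color-coding. J. ACM 42(4) (1995)

\bibitem{DF10}
Derksen, H., Fink, A.: Valuative invariants for polymatroids. Adv. Math. 225(4) (2010). arXiv:0908.2988

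\bibitem{DBHS06}
Dimitrov, D., Borm, P., Hendrickx, R., Sung, S.C.: Simple priorities and core stability in hedonic games. Soc. Choice Welf. 26(2) (2006)

\bibitem{DDH16}
Drange, P.G., Dregi, M., van 't Hof, P.: On the computational complexity of vertex integrity and component order connectivity. Algorithmica 76(4) (2016)

\bibitem{DG80}
Dr\`eze, J.H., Greenberg, J.: Hedonic coalitions: Optimality and stability. Econometrica 48(4) (1980)

\bibitem{FGMS26}
Fioravantes, F., Gahlawat, H., Melissinos, N., Schierreich, \v{S}.: Individual rationality in constrained hedonic games: Additively separable and fractional preferences. In: AAMAS (2026). arXiv:2603.21826

\bibitem{GHKKO22}
Gima, T., Hanaka, T., Kiyomi, M., Kobayashi, Y., Otachi, Y.: Exploring the gap between treedepth and vertex cover through vertex integrity. Theor. Comput. Sci. 918 (2022). arXiv:2101.09414

\bibitem{GKSSY12}
Gutin, G., Kim, E.J., Soleimanfallah, A., Szeider, S., Yeo, A.: Parameterized complexity results for general factors in bipartite graphs with an application to constraint programming. Algorithmica 64(1) (2012). arXiv:1106.3527

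\bibitem{Len83}
Lenstra, H.W.: Integer programming with a fixed number of variables. Math. Oper. Res. 8(4) (1983)

\bibitem{LMS18}
Lokshtanov, D., Marx, D., Saurabh, S.: Slightly superexponential parameterized problems. SIAM J. Comput. 47(3) (2018). Numbering as in arXiv:1902.08723

\bibitem{Marx10}
Marx, D.: Can you beat treewidth? Theory Comput. 6 (2010)

\bibitem{NSS95}
Naor, M., Schulman, L.J., Srinivasan, A.: Splitters and near-optimal derandomization. In: FOCS (1995)

\bibitem{OBISY17}
Ohta, K., Barrot, N., Ismaili, A., Sakurai, Y., Yokoo, M.: Core stability in hedonic games among friends and enemies: Impact of neutrals. In: IJCAI (2017)

\bibitem{SS26}
Schierreich, \v{S}., Schlotter, I.: Individual rationality in constrained hedonic games: Friends, enemies, and neutrals. arXiv:2608.14461 (2026)

\bibitem{Sta12}
Stanley, R.P.: Enumerative Combinatorics, vol.~1, 2nd edn. Cambridge University Press (2012)

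\end{thebibliography}

\end{document}
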